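# A Freezing Temperature for Softmax Routing in Mixture-of-Experts Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax router becomes a hard router when its temperature is sent to zero. We show that stochastic gradient descent makes this passage by itself at a positive temperature, even when every hard router is strictly suboptimal. The setting is online squared-loss regression with linear logits, fixed dimension and fixed step size. For any number of experts, each nondegenerate local minimum of the hard risk has an explicit freezing temperature, determined by two surface integrals over its routing interfaces. For two experts with a Morse hard risk, the largest of these is a sharp global threshold. Above it, the router has an invariant law with all moments. Below it, for noisy labels and apart from finitely many temperatures, the router converges almost surely to a hard router from every initialization. Its boundary mass then decays like $n^{-1/3}$, with an explicit constant. A sharp stability threshold persists when the experts are trained together with the router.

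## 1 Introduction

This paper asks whether training takes the soft-to-hard limit on its own. Rastegar (2026) showed that the gap between soft and hard routing is governed by *boundary mass*, the probability that the two largest logits are within $O(\tau)$ of each other. In that analysis the temperature $\tau$ is lowered by hand. The accompanying experiments note, however, that the learned router norm partly offsets the temperature. Boundary mass is thus a variable of the training dynamics, and one can ask whether it survives when $\tau$ is held fixed.

A mixture-of-experts (MoE) model averages predictors $f_1,\dots,f_K$ with learned, input-dependent weights (Jacobs et al., 1991; Shazeer et al., 2017). We take the weights to be $\operatorname{softmax}(Wx/\tau)$ and train $W$ by stochastic gradient descent (SGD) with step size $\eta$. For a smooth target, blending two experts near their interface is better than switching between them. The population gradient therefore pulls a nearly hard router back toward softness.

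Sampling has the opposite effect. Only examples in the boundary layer move a nearly hard router. Their gradients are almost orthogonal to $W$, so the second-order term in the update of $|W|^2$ is as large as the first-order term. Both terms are proportional to the boundary mass, which cancels when they are compared. The outward term wins when $\tau<\tau_c$, where

$$
\tau_c^2=\frac{2\eta}{3}\,
\frac{\int |x|^2\left(\mathbb E[(Y-F)^2\mid X=x]+D^2/20\right)D^2\,d\nu}{\int D^2\,d\nu}.
\tag{1.1}
$$

Here $\nu$ is the coarea measure on the routing interfaces, and $D$ and $F$ are the difference and the average of the two experts that meet there. The purpose of the paper is to turn this one-step comparison into statements about entire training runs.

### 1.1 Contributions

The first contribution holds for any number of fixed experts. Theorem 4.1 shows that SGD can converge to a nondegenerate local minimum of the hard risk if $\tau<\tau_c$, and cannot if $\tau>\tau_c$. It also gives the exact growth of the router norm. Theorem 4.3 shows that, for noisy labels and an identifiable router, one such minimum forces the norm to diverge almost surely from every initialization.

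The second contribution is the global phase diagram for two experts, Theorem 5.3. The transition occurs at the largest value of $\tau_c$ among the local minima of the hard risk. Saddles do not affect it, and neither do the depths of the minima. Corollary 5.4 draws a consequence: arbitrarily little added label noise can send SGD to any prescribed local minimum with probability one, while changing the landscape only by a constant.

The third contribution, Theorem 6.3, is a sharp threshold for two linearly parametrized experts trained on the same samples as the router. The profiled hard risk takes the place of the hard risk.

### 1.2 Related literature

Rastegar (2026) supplies the boundary-mass viewpoint and the coarea measure. That paper proves risk bounds and a conditional landscape-transfer theorem, and leaves SGD aside. Xu, Deng and Zeng (2026) study gradient flow for a single routing vector and prove an interior limit when the experts are trainable.

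The closest precursor of our mechanism is due to Biehl and Schwarze (1995). They found that the weight norm of a single sigmoidal unit diverges at large learning rates. Their analysis concerns deterministic order-parameter equations, obtained for isotropic inputs as the dimension tends to infinity. We treat the Markov chain itself, in fixed dimension and over infinite time, with general smooth data, competing minima, and several or trainable experts.

The exponent $1/3$ is known for hard or sharply peaked labels (Sclocchi and Wyart, 2024; Liu et al., 2026; Kühn, Thelge and Rosenow, 2026). The last of these papers also reduces the dynamics to pairwise boundary layers, for Gaussian inputs in the infinite-dimensional limit. In those settings the loss itself rewards a large norm, and growth does not require a large step size. Here growth occurs against the population gradient and only beyond a threshold. Ziyin et al. (2021) and Chen et al. (2023) describe other ways in which gradient noise overrides a landscape, by attraction to critical points or invariant sets.

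Our drift arguments belong to the tradition of Lamperti (1960); see Menshikov, Popov and Wade (2017). The use of a zero–one law to make escape almost sure is standard, and appears for subgradient descent in Li and Hu (2026). Section 6 uses the Poisson-equation method of Benveniste, Métivier and Priouret (1990).

### 1.3 Organization

Section 2 defines the model. Section 3 computes the moments of one step. Sections 4, 5 and 6 prove the local, global and joint-training results. Section 7 works out a Gaussian example, and Section 8 states the limits of the analysis.

## 2 Online MoE model and notation

Fix $d,K\ge2$. Let $Z=(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, and put $\mu(x)=\mathbb E[Y\mid X=x]$. For logits $a\in\mathbb R^K$, set

$$
p_k(a)=\frac{e^{a_k}}{\sum_je^{a_j}},\qquad
h(a,x)=\sum_kp_k(a)f_k(x),\qquad
\ell(a,z)=(y-h(a,x))^2 .
$$

The ordered logits are $a_{(1)}\ge\dots\ge a_{(K)}$, and the margin is $\Delta(a)=a_{(1)}-a_{(2)}$. The soft risk is $L_\tau(W)=\mathbb E\,\ell(WX/\tau,Z)$. The hard risk $L_0(W)$ uses only the expert with the largest logit.

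Adding a common vector to the rows of $W$ changes nothing, and SGD preserves their sum. We therefore work in the space $\mathcal W$ of $K\times d$ matrices whose rows add to zero, with the Frobenius norm. Its unit sphere is $\mathbb S$. Derivatives of functions on $\mathbb S$ are spherical derivatives.

**Assumption 2.1 (Smooth data and experts).** The input has a density $\rho$, and $\rho(x)\,\mathbb E[Y^j\mid X=x]$ is a Schwartz function for every integer $j\ge0$. The experts are smooth, and they and all their derivatives have at most polynomial growth.

This assumption is in force throughout. It covers Gaussian inputs with affine experts and a softmax-MoE teacher observed in Gaussian noise. It does not require realizability.

Let $Z_1,Z_2,\dots$ be independent copies of $Z$. From a deterministic $W_0$, online SGD is

$$
W_{n+1}=W_n-\eta\,\nabla_W\,\ell(WX_{n+1}/\tau,Z_{n+1})\big|_{W=W_n}.
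\tag{2.1}
$$

With $U_n=W_n/\tau$ and $\gamma=\eta/\tau^2$, the increment of $U$ is

$$
\zeta=-\gamma g,\qquad g=\nabla_a\ell(UX,Z)\,X^\top .
$$

We write $U=r\omega$ with $r=|U|$ and $\omega\in\mathbb S$, choosing $\omega$ arbitrarily at $U=0$. The *drift* of a function $V$ is $\mathcal AV(U)=\mathbb EV(U+\zeta)-V(U)$. Positive constants $c,C$ may change from line to line.

**Definition 2.2 (Freezing).** The router *freezes at* $\omega_*\in\mathbb S$ if $|W_n|\to\infty$ and $W_n/|W_n|\to\omega_*$.

Call $\omega$ *regular* if its rows $\omega^1,\dots,\omega^K$ are distinct and no three are collinear. Regular directions form an open dense set, which is all of $\mathbb S$ when $K=2$. For such a direction, the interface $S_{kl}$ is the set where $\langle\omega^k,x\rangle=\langle\omega^l,x\rangle$ exceeds every other logit. The coarea measure is

$$
\nu_\omega=\sum_{k<l}\frac{\rho}{|\omega^k-\omega^l|}\,\mathcal H^{d-1}\big|_{S_{kl}},
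$$

and $|\nu_\omega|$ is its total mass. On $S_{kl}$ put

$$
D=f_k-f_l,\quad F=\frac{f_k+f_l}2,\quad
Q=\mathbb E[(Y-F)^2\mid X=x]+\frac{D^2}{20},\quad t=(e_k-e_l)x^\top .
$$

Three surface integrals will govern the dynamics:

$$
v(\omega)=2\int(F-\mu)D\,t\,d\nu_\omega,\qquad
B(\omega)=\int D^2d\nu_\omega,\qquad
\Sigma(\omega)=\frac23\int D^2Q\;t\otimes t\,d\nu_\omega .
$$

Since $\langle\omega,t\rangle=0$ on the interfaces, both $v$ and the range of $\Sigma$ are tangent to $\mathbb S$. Put

$$
b=\frac{\gamma^2}{2}\operatorname{tr}\Sigma-\gamma B .
$$

When $B(\omega)>0$, define the *freezing temperature* $\tau_c(\omega)$ by

$$
\tau_c^2=\frac{\eta\operatorname{tr}\Sigma}{2B},
\qquad\text{so that}\qquad
b=\gamma B\left(\frac{\tau_c^2}{\tau^2}-1\right).
\tag{2.2}
$$

Because $|t|^2=2|x|^2$, this agrees with (1.1).

## 3 Boundary-layer moments and drift

We begin with one step of a nearly hard router. Its mean and its second moment both turn out to have order $1/r$.

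### 3.1 Moments of the sample gradient

**Proposition 3.1 (Boundary-layer moments).** As $r\to\infty$, uniformly on compact sets of regular directions,

$$
\mathbb Eg=\frac vr+O(r^{-2}),\qquad
\mathbb E\langle U,g\rangle=\frac Br+O(r^{-2}),\qquad
\mathbb E\,g\otimes g=\frac\Sigma r+O(r^{-2}).
\tag{3.1}
$$

For fixed $j\ge1$ and $w>0$, with the same uniformity,

$$
\mathbb E\big(|g|+|\langle U,g\rangle|\big)^j=O(1/r),
\tag{3.2}
$$

$$
\mathbb P(\Delta(UX)\le w)=2w|\nu_\omega|/r+O(r^{-2}).
\tag{3.3}
$$

On the regular directions, $v,B,\Sigma$ and $|\nu_\omega|$ are continuous, and $v=\nabla L_0$.

*Proof.* Write $a=Ux$, and let $N$ stand for any bound of the form $C(1+|z|)^C$. By Assumption 2.1, $\rho(x)\mathbb E[N\mid X=x]$ decays faster than any power of $|x|$.

We first localize to the interfaces. The derivatives $\partial_{a_k}\ell=2(h-y)p_k(f_k-h)$ sum to zero and are bounded by $Ne^{a_k-a_{(1)}}$. Also

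$$
\langle U,g\rangle=\sum_k(a_k-a_{(1)})\,\partial_{a_k}\ell .
\tag{3.4}
$$

Hence

$$
|g|+|\langle U,g\rangle|\le Ne^{-\Delta/2}
\le N\sum_{k<l}e^{-r|\langle\omega^k-\omega^l,x\rangle|/2}.
$$

Taking powers and integrating first in the direction $\omega^k-\omega^l$ gives (3.2).

We next remove the junctions. Let $\Omega_{kl}$ be the set where $k$ and $l$ have the two largest logits. On this set replace $p$ by the softmax of those two logits alone. This does nothing if $K=2$. Otherwise it changes $p$ by $O(e^{-\Delta_3})$, where $\Delta_3=a_{(1)}-a_{(3)}$. Using (3.4), we see that it changes each of $g$, $\langle U,g\rangle$ and $g\otimes g$ by at most

$$
Ne^{-\Delta_3/2}\le N\sum_{k,l,j\ \mathrm{distinct}}
e^{-r(|\langle\omega^k-\omega^l,x\rangle|+|\langle\omega^k-\omega^j,x\rangle|)/4}.
$$

By regularity, the two linear forms in each term are independent. The expected change is therefore $O(r^{-2})$.

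Let $\sigma$ be the logistic function and $s=a_k-a_l$. After the replacement, on $\Omega_{kl}$,

$$
g=q(s)\,t,\qquad \langle U,g\rangle=s\,q(s),\qquad
q(s)=2D\big(F-y+(\sigma(s)-\tfrac12)D\big)\sigma'(s),
$$

where $D,F,t$ are given by the same formulas as on $S_{kl}$. Each expectation in (3.1) and (3.3) is now a finite sum of integrals

$$
I=\int_{\Omega_{kl}}\varphi\big(r\langle\omega^k-\omega^l,x\rangle\big)J(x)\,dx,
$$

with $J$ Schwartz and $\varphi$ bounded and exponentially decaying.

Write $x=x'+ue$, where $e$ is the unit vector along $\omega^k-\omega^l$ and $x'\perp e$. The slice of $\Omega_{kl}$ at height $u$ differs from $S_{kl}$ only where $|\langle\omega^k-\omega^j,x'\rangle|\le2|u|$ for some $j\ne k,l$. By regularity, these are slabs of width $O(|u|)$ in $e^\perp$. So the integral of $J$ over the slice is $\int_{S_{kl}}J\,d\mathcal H^{d-1}+O(|u|)$, and

$$
I=\frac{\int_{\mathbb R}\varphi}{r|\omega^k-\omega^l|}\int_{S_{kl}}J\,d\mathcal H^{d-1}+O(r^{-2}).
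$$

The choice $\varphi=\mathbf 1_{[-w,w]}$, $J=\rho$ gives (3.3). For (3.1), integrate in $s$ with $x,y$ fixed:

$$
\int q=2(F-y)D,\qquad \int sq=D^2,\qquad
\int q^2=\frac23D^2\Big((F-y)^2+\frac{D^2}{20}\Big).
$$

The middle identity uses $2(\sigma-\frac12)\sigma'=-\sigma''$. The others follow from the substitution $p=\sigma(s)$, together with $\int_0^1p(1-p)\,dp=\frac16$ and $\int_0^1(p-\frac12)^2p(1-p)\,dp=\frac1{120}$.

The coefficients are continuous because they are locally uniform limits of continuous functions. Finally, $L_1(r\omega)\to L_0(\omega)$, and the spherical gradient of $\omega\mapsto L_1(r\omega)$ is the tangential part of $r\,\mathbb Eg$. This converges locally uniformly to $v$, so $v=\nabla L_0$. ∎

**Corollary 3.2 (The population risk prefers soft routing).** For regular $\omega=W/|W|$,

$$
L_\tau(W)=L_0(\omega)-\frac{\tau B(\omega)}{|W|}+O\Big(\frac{\tau^2}{|W|^2}\Big).
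$$

If $K=2$ and $B>0$ on $\mathbb S$, then every gradient-flow trajectory of $L_\tau$ is bounded, $L_\tau$ attains its minimum, and $\min L_\tau<\min_{\mathbb S}L_0$.

*Proof.* By (3.1), $\partial_rL_1(r\omega)=B/r^2+O(r^{-3})$. Integrate from $r$ to infinity. Under the additional hypotheses, this derivative is positive in every direction outside a fixed ball, which gives the remaining claims. ∎

### 3.2 Drift of homogeneous functions

For $\alpha\in\mathbb R$ and $G\in C^\infty(\mathbb S)$, put

$$
V_{\alpha,G}(U)=\max(r,1)^\alpha G(\omega),\qquad
\Phi_{\alpha,G}=\alpha bG+\frac{\gamma^2}2\operatorname{tr}(\Sigma\nabla^2G).
$$

**Lemma 3.3 (Drift formula).** As $r\to\infty$, uniformly on compact sets of regular directions,

$$
\mathcal AV_{\alpha,G}
=-\gamma r^{\alpha-2}\langle\nabla G,v\rangle+r^{\alpha-3}\Phi_{\alpha,G}
+O\big(r^{\alpha-3}|\nabla G(\omega)|+r^{\alpha-4}\big).
\tag{3.5}
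$$

*Proof.* Let $r>2$, and expand $V=V_{\alpha,G}$ to second order at $U$. If $|\zeta|\le r/2$, the remainder is at most $Cr^{\alpha-3}|\zeta|^3$. If $|\zeta|>r/2$, every term has polynomial growth in $|\zeta|$, so the remainder is at most $Cr^{\alpha-3}|\zeta|^m$ for some $m$ depending on $\alpha$. By (3.2), its mean is $O(r^{\alpha-4})$.

The gradient of $V$ is $\alpha r^{\alpha-2}G\,U+r^{\alpha-1}\nabla G$. Its Hessian has norm $O(r^{\alpha-2})$, and as a form on tangent vectors it equals $r^{\alpha-2}(\alpha G\,I+\nabla^2G)$. Substituting (3.1) gives (3.5). ∎

We will repeatedly use an elementary consequence of optional stopping. If $V\ge0$ and $\mathcal AV\le-c$ on a set, then the exit time from that set has mean at most $V(U_0)/c$. By the Markov property, the chain then lies outside the set infinitely often, almost surely.

## 4 Freezing with any number of experts

Call $\omega_*$ a *sink* if $v(\omega_*)=0$ and $\langle v(\omega),\omega-\omega_*\rangle\ge c|\omega-\omega_*|^2$ nearby. Every regular local minimum of $L_0$ with positive definite spherical Hessian is a sink. A *cone* at $\omega_*$ is a set $\{r>R,\ |\omega-\omega_*|<\delta\}$.

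### 4.1 The local threshold

**Theorem 4.1 (Local freezing temperature).** Let $\omega_*$ be regular, with $B(\omega_*)>0$.

1. If $\tau>\tau_c(\omega_*)$, then freezing at $\omega_*$ has probability zero from every initialization.
2. If $\tau<\tau_c(\omega_*)$ and $\omega_*$ is a sink, then for each $\varepsilon>0$ there is a cone of initializations from which the router freezes at $\omega_*$ with probability at least $1-\varepsilon$.

In the second case, from any initialization and almost surely on the event of freezing at $\omega_*$,

$$
\frac{|W_n|^3}{n}\to\frac{3\eta B\,(\tau_c^2-\tau^2)}{\tau},\qquad
P_X\{x:\Delta(W_nx)\le w\tau\}\sim\frac{2w|\nu_{\omega_*}|}{(3bn)^{1/3}},
\tag{4.1}
$$

and $L_\tau(W_n)\to L_0(\omega_*)$. All coefficients are evaluated at $\omega_*$.

*Proof.* Lemma 3.3 gives

$$
\mathcal AV_{3,1}=3b(\omega)+O(1/r).
\tag{4.2}
$$

In the first case this is at most $-c$ on a cone. The chain lies outside that cone infinitely often, so it cannot freeze at $\omega_*$.

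In the second case $b(\omega_*)>0$. Put $u=|\omega-\omega_*|$ and $G=u^4$. Near $\omega_*$ we have $\langle\nabla G,v\rangle\ge cu^4$ and $|\nabla G|+|\nabla^2G|\le Cu^2$. Therefore

$$
\mathcal AV_{0,G}\le-cr^{-2}u^4+Cr^{-3}u^2+Cr^{-4}\le-\tfrac c2r^{-2}u^4+C'r^{-4}.
$$

Also $\mathcal AV_{-1/2,1}=-\frac12br^{-7/2}+O(r^{-9/2})$. The sum $V=u^4+\max(r,1)^{-1/2}$ thus satisfies

$$
\mathcal AV\le-c\,(r^{-2}u^4+r^{-7/2})
\tag{4.3}
$$

on a cone $\mathcal C=\{r>R,\ u<\delta\}$ with $R>2$.

Start in $\mathcal C$, and let $T$ be the exit time. Then $V(U_{n\wedge T})$ is a nonnegative supermartingale, so

$$
\mathbb P(T<\infty)\le \frac{V(U_0)}{\min(\delta^4,R^{-1/2})}.
$$

This is at most $\varepsilon$ on a smaller cone. Almost surely on $\{T=\infty\}$, the sequence $V(U_n)$ converges, and (4.3) gives

$$
\sum_nr_n^{-7/2}<\infty,\qquad\sum_nr_n^{-2}u_n^4<\infty .
\tag{4.4}
$$

Hence $r_n\to\infty$ and $u_n$ converges.

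We now identify the speed. The drift (4.2) is bounded on $\mathcal C$, so $\mathbb Er_{n\wedge T}^3=O(n)$. One step changes $r^3$ by at most $2(r+|\zeta|)\,\big|2\langle U,\zeta\rangle+|\zeta|^2\big|$, whose second moment is $O(r)$ by (3.2). The martingale part $M_n$ of $V_{3,1}(U_{n\wedge T})$ therefore satisfies $\mathbb E(M_{n+1}-M_n)^2=O(n^{1/3})$. The martingale strong law gives $M_n/n\to0$. On $\{T=\infty\}$ it follows that

$$
r_n^3=\sum_{i<n}3b(\omega_i)+o(n).
$$

In particular $r_n^3=O(n)$, so $\sum r_n^{-2}=\infty$. By (4.4), the limit of $u_n$ is zero, and then $r_n^3/n\to3b(\omega_*)$. The stated limits follow from (2.2), (3.3) and Corollary 3.2.

Every path that freezes at $\omega_*$ stays in $\mathcal C$ from some time on. The Markov property at deterministic times extends the limits to the whole freezing event. ∎

### 4.2 Arbitrary initializations

To reach the cone from elsewhere, the updates must be able to point in enough directions.

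**Assumption 4.2 (Noisy labels and an identifiable router).**

- (a) For $P_X$-almost every $x$, the conditional support of $Y$ contains $[\min_kf_k(x),\max_kf_k(x)]$.
- (b) For each $U\in\mathcal W$, no nonzero element of $\mathcal W$ is almost surely orthogonal to $\nabla_Uh(UX,X)$.

Part (a) holds for Gaussian label noise of any positive variance, and it also allows bounded labels. Part (b) says that the router's Gauss–Newton matrix is nonsingular. For $K=2$ it holds as soon as $\mathbb P(f_1(X)\ne f_2(X))>0$.

**Theorem 4.3 (Almost sure divergence).** Suppose Assumption 4.2 holds. Let $\omega_*$ be a regular sink with $B(\omega_*)>0$ and $\tau<\tau_c(\omega_*)$. From every initialization, the router freezes at $\omega_*$ with positive probability, and $|W_n|\to\infty$ almost surely.

*Proof.* Let $\mathcal T$ be the open cone of Theorem 4.1 for $\varepsilon=1/2$. Each $U_n$ depends continuously on $U_0$, so the probability of ever visiting $\mathcal T$ is lower semicontinuous in $U_0$. Its zero set $\mathcal R$ is closed, and a step from $\mathcal R$ almost surely remains in $\mathcal R$.

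Suppose $\mathcal R$ is nonempty. Fix $U_*\in\mathcal T$, and let $U$ be a nearest point of $\mathcal R$. The step from $U$ is $\zeta=2\gamma(Y-h)\nabla_Uh$. By (b), the inputs with $\langle\nabla_Uh,U_*-U\rangle\ne0$ have positive probability. At these inputs the experts are not all equal, so $h$ is interior to the interval in (a). With positive probability, $Y-h$ therefore has the right sign and is small enough that $|U_*-U-\zeta|<|U_*-U|$. This contradicts the choice of $U$.

Thus $\mathcal R$ is empty. Let $E$ be the event of freezing at $\omega_*$, and put $\phi(U)=\mathbb P_U(E)$. By lower semicontinuity of the visiting probability, $\phi$ is bounded away from zero on every ball. Lévy's zero–one law gives $\phi(U_n)\to\mathbf 1_E$. Off $E$, this forces $r_n\to\infty$. On $E$, divergence holds by definition. ∎

## 5 The global transition for two experts

It remains to show that attraction to a sink is the only route to infinity. The difficulty is that $b$ may be positive on much of the sphere, including at saddles, while it is negative at every minimum. In that case the norm alone is not a Lyapunov function.

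**Assumption 5.1 (Nondegenerate hard landscape).** There are two experts, $B>0$ on $\mathbb S$, and every critical point of $L_0$ on $\mathbb S$ has a nonsingular Hessian.

For $K=2$, the hard risk is a sum of integrals of Schwartz functions over half-spaces, so it is smooth on $\mathbb S$. The condition $B>0$ says that $\rho D^2$ does not vanish identically on any hyperplane through the origin. It makes $\Sigma$ positive definite on the tangent space, since $\rho D^2Q\ge\rho D^4/20$ is then positive on an open part of the interface.

### 5.1 A Lyapunov function

The construction uses only that $v$ is *gradient-like*, in the following sense. There are a finite set $\mathcal Z\subset\mathbb S$ and a smooth function $H$ such that

$$
v=\nabla H=0\ \text{ on }\mathcal Z,\qquad
\langle\nabla H,v\rangle\ge c\operatorname{dist}(\cdot,\mathcal Z)^2,
\tag{5.1}
$$

and at each point of $\mathcal Z$ that is not a sink, the derivative of $v$ has an eigenvalue with negative real part. Under Assumption 5.1 this holds with $H=L_0$. The extra generality is needed in Section 6.

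**Lemma 5.2 (Only sinks matter).** Suppose $K=2$, $v$ is smooth and gradient-like, and $\Sigma$ is positive definite on tangent spaces. Let $\alpha\ge3$, and let $\mathcal N\subset\mathbb S$ be an open set containing every sink at which $b\ge0$. Then there are a smooth $G\ge1$ and constants $c,R>0$ such that

$$
\mathcal AV_{\alpha,G}\le-cr^{\alpha-3}\qquad\text{for } r\ge R,\ \omega\notin\mathcal N .
$$

*Proof.* Start with $G=H+C_1$. Choose $C_1$ so large that $G\ge2$, and that $\Phi_{\alpha,G}<0$ at every sink where $b<0$.

We next modify $G$ near each zero that is not a sink. In normal coordinates there, $v(y)=Jy+O(|y|^2)$. Let $e$ be a possibly complex left eigenvector of $J$ whose eigenvalue $\kappa$ has negative real part, and put $q(y)=|e^\top y|^2$. Then

$$
dq(y)[Jy]=2\operatorname{Re}(\kappa)\,q(y)\le0,\qquad
\operatorname{tr}(\Sigma\nabla^2q)>0\ \text{ at } y=0 .
$$

Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. The cutoff $\chi(y)=\chi_0(\varepsilon\log(|y|/\varepsilon))$ equals $1$ near the origin, vanishes for $|y|\ge\varepsilon$, and satisfies $|\nabla\chi|\le C\varepsilon/|y|$. Consequently

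$$
d(\chi q)[v]\le C\varepsilon|y|^2 .
$$

Subtract $C_2\chi q$ from $G$. The new value of $\Phi_{\alpha,G}$ at this zero does not depend on $\varepsilon$, and it is negative for large $C_2$. Fix such a $C_2$. For small $\varepsilon$, the modifications at different zeros have disjoint supports, $G\ge1$, and (5.1) holds with $G$ in place of $H$ and a smaller constant.

Now apply (3.5). At each zero outside $\mathcal N$ we have $\Phi_{\alpha,G}<0$ and $\nabla G=0$. On a small neighborhood of that zero, the first term of (3.5) is nonpositive, and the others add to at most $-cr^{\alpha-3}$ for large $r$. On the compact remainder of $\mathbb S\setminus\mathcal N$ we have $\langle\nabla G,v\rangle\ge c$, so the first term dominates. ∎

### 5.2 The phase diagram

**Theorem 5.3 (Sharp freezing transition).** Suppose Assumption 5.1 holds. Let $\mathcal M$ be the finite set of local minima of $L_0$ on $\mathbb S$, and define

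$$
\tau_*=\max_{\omega\in\mathcal M}\tau_c(\omega)\in(0,\infty).
$$

The following statements hold from every initialization.

1. If $\tau>\tau_*$, the router almost surely returns to a fixed ball infinitely often. For every $j\ge 1$, the averages $n^{-1}\sum_{i<n}\mathbb E|W_i|^j$ are bounded. There is an invariant probability law with all moments finite.
2. If $\tau<\tau_*$ and Assumption 4.2(a) holds, then $|W_n|\to\infty$ almost surely, and there is no invariant probability law. If also $\tau\notin\tau_c(\mathcal M)$, the router almost surely freezes at a point of $\mathcal M_\tau=\{\omega\in\mathcal M:\tau_c(\omega)>\tau\}$. Each of these points has positive probability, and (4.1) holds.

*Proof.* In the first case $b<0$ at every sink, so Lemma 5.2 applies with $\mathcal N=\emptyset$. Taking $\alpha=3$ gives the returns to a ball. Taking $\alpha=j+3$ gives $\mathcal AV\le C-cr^j$ everywhere, because the drift is bounded on balls. Summing over time yields

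$$
\frac cn\sum_{i<n}\mathbb Er_i^j\le C+\frac{V(U_0)}n .
$$

The time-averaged laws are thus tight. The chain is Feller, so any weak limit is invariant. Its moments are finite by Fatou's lemma.

In the second case, Theorem 4.3 gives divergence and the positive probabilities. Divergence from every point excludes an invariant law.

Suppose now that $\tau\notin\tau_c(\mathcal M)$. At each point of $\mathcal M_\tau$ take the cone of Theorem 4.1 with $\varepsilon=1/2$, and let $\mathcal N$ be the set of directions of these cones. By Lemma 5.2 with $\alpha=3$, the chain lies outside $\{r\ge R,\ \omega\notin\mathcal N\}$ infinitely often. On the event $r_n\to\infty$, it therefore visits the cones infinitely often. At each visit, the conditional probability of freezing in $\mathcal M_\tau$ is at least $1/2$. By Lévy's zero–one law, freezing in $\mathcal M_\tau$ occurs almost surely on $\{r_n\to\infty\}$. ∎

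The threshold depends on the label variance on the interfaces, which the shape of the landscape does not record. This has a strong consequence for which router is selected.

**Corollary 5.4 (Label noise selects the limit).** Suppose Assumptions 5.1 and 4.2(a) hold. Fix $\tau>\tau_*$, any $\omega_*\in\mathcal M$, and $\varepsilon>0$. There is $\chi\in C_c^\infty(\mathbb R^d)$ with $\mathbb E\chi(X)^2<\varepsilon$ and the following property. Replace $Y$ by $Y+\chi(X)\xi$, where $\xi$ is an independent standard normal variable. Then $L_\tau$ and $L_0$ change only by the constant $\mathbb E\chi(X)^2$, and the router freezes at $\omega_*$ almost surely from every initialization.

*Proof.* The sum $L_0(\omega)+L_0(-\omega)$ is constant, so two strict local minima cannot be antipodal. Distinct points of $\mathcal M$ therefore have distinct interfaces. Choose $x_0\ne0$ on the interface of $\omega_*$, off the other interfaces, with $\rho(x_0)D(x_0)\ne0$.

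Let $\chi$ be a large multiple of a bump at $x_0$ whose support misses the other interfaces. The added noise leaves $B$ unchanged and increases $Q$ by $\chi^2$. It thus raises $\tau_c(\omega_*)$ above $\tau$ and leaves the other thresholds fixed. Only the values of $\chi$ on the interface matter, so we may cut it off to a thin slab and make $\mathbb E\chi(X)^2<\varepsilon$. All assumptions are preserved, and Theorem 5.3 applies with $\mathcal M_\tau=\{\omega_*\}$. ∎

In particular, SGD started at a global minimizer of the soft risk can converge with probability one to the worst local minimum of the hard risk.

**Remark 5.5 (Minibatches).** Averaging $m$ independent gradients preserves (3.2) and the first two expansions in (3.1), and replaces $\Sigma$ by $\Sigma/m$. The nearest-point argument of Theorem 4.3 survives by convexity of balls. The results of Sections 4 and 5 therefore hold with $\tau_c/\sqrt m$ in place of $\tau_c$.

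## 6 Jointly trained experts

Let $K=2$ and $f_k(x)=\langle\theta^k,\psi(x)\rangle$. The router follows (2.1) with the current experts. On the same sample, $\theta=(\theta^1,\theta^2)$ takes the step

$$
\theta\mapsto\theta-\beta\,\nabla_\theta\big(\ell+\lambda|\theta|^2\big),
\tag{6.1}
$$

with fixed step size $\beta>0$ and weight decay $\lambda>0$. The profiled hard risk is

$$
\Psi(\omega)=\min_\theta\big(L_0(\theta,\omega)+\lambda|\theta|^2\big),
$$

and $\hat\theta(\omega)$ denotes the minimizer.

**Assumption 6.1 (Joint training).** The features $\psi$ satisfy the smoothness conditions imposed on experts in Assumption 2.1. Almost surely, $|\psi(X)|\le C_0$, $|Y|\le C_0$ and $\operatorname{Var}(Y\mid X)>0$. The function $\rho\psi$ does not vanish identically on any hyperplane through the origin. Every critical point of $\Psi$ has a nonsingular Hessian.

If $2\beta(\lambda+C_0^2)\le1$, the update satisfies $|\theta'|\le(1-2\beta\lambda)|\theta|+2\beta C_0^2$. Hence $\theta_n$ stays in a closed ball $\Theta$, of radius $\max(|\theta_0|,C_0^2/\lambda)$. The estimates of Section 3 are uniform on $\Theta$.

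With a constant step size, the experts keep fluctuating. We average over these fluctuations. Let $P_\omega$ be the transition operator of (6.1) when the gate is held at the hard router $\omega$. It has an invariant law $\pi_\omega$ on the compact set $\Theta$. A bar denotes averaging in $\theta$ against $\pi_\omega$.

**Lemma 6.2 (Averaged coefficients).** Suppose Assumption 6.1 holds. There is $\beta_0>0$, independent of $\tau$ and $\eta$, such that the following statements hold for $0<\beta\le\beta_0$.

1. Let $\Phi(\omega,\theta)$ be a polynomial of degree at most four in $\theta$, with coefficients smooth in $\omega$. Then $\bar\Phi$ is smooth in $(\omega,\beta)$ up to $\beta=0$, where it equals $\Phi(\omega,\hat\theta(\omega))$. The equation $(P_\omega-I)\Phi^\sharp=\bar\Phi-\Phi$ has a solution of the same form as $\Phi$.
2. We have $\bar B>0$, and $\bar\Sigma$ is positive definite on tangent spaces.
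3. The field $\bar v$ is gradient-like. It has exactly one sink within $O(\beta)$ of each local minimum of $\Psi$, and no other sinks.

*Proof.* The update is affine in $\theta$, so $P_\omega$ preserves the finite-dimensional space of polynomials of degree at most four. On this space $P_\omega=I+\beta\mathcal L_{\omega,\beta}$. The matrix $\mathcal L_{\omega,\beta}$ is polynomial in $\beta$. It is smooth in $\omega$, since its coefficients are integrals of Schwartz functions over half-spaces. It annihilates constants, and

$$
\mathcal L_{\omega,0}\Phi=-\big\langle\nabla_\theta(L_0+\lambda|\theta|^2),\nabla_\theta\Phi\big\rangle .
$$

Use orthonormal coordinates centered at $\hat\theta(\omega)$ that diagonalize this strictly convex quadratic. Every nonconstant monomial is then an eigenfunction of $\mathcal L_{\omega,0}$ with a negative eigenvalue. Thus $0$ is an algebraically simple eigenvalue of $\mathcal L_{\omega,\beta}$ for all $\omega$ and all small $\beta$. Its eigenprojection $\Pi$ is smooth in $(\omega,\beta)$.

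At $\beta=0$, the projection is evaluation at $\hat\theta(\omega)$. For $\beta>0$ it is integration against $\pi_\omega$, because this is a normalized left null vector. Taking $\Phi^\sharp=(I-P_\omega+\Pi)^{-1}(\Phi-\bar\Phi)$ proves the first claim. It applies to $v$, $B$ and $\Sigma$, which have degree at most four in $\theta$.

For the second claim, choose $x_0$ on the interface with $\rho(x_0)\psi(x_0)\ne0$. After one hard-routed step, $D(x_0)$ is an affine function of $Y$ with slope $\pm2\beta\langle\psi(X),\psi(x_0)\rangle$. The slope is nonzero for $X$ near $x_0$, and $Y$ is conditionally nonconstant. So from every $\theta$, the new value of $D(x_0)$ is nonzero with positive probability. Hence $\pi_\omega(D(x_0)\ne0)>0$. On that event, $B>0$ and $\Sigma$ is positive definite.

For the third claim, the envelope identity gives $v(\omega,\hat\theta(\omega))=\nabla\Psi(\omega)$. Therefore $\bar v=\nabla\Psi+O(\beta)$ in $C^1$. By the implicit function theorem, each critical point $z_i$ of $\Psi$ continues to one zero $z_i^\beta=z_i+O(\beta)$ of $\bar v$, and there are no others. Minima continue to sinks. At the other zeros, an eigenvalue with negative real part persists.

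To obtain (5.1), take disjointly supported cutoffs $\chi_i$ equal to $1$ near $z_i$, and put

$$
H(\omega)=\Psi(\omega)-\sum_i\chi_i(\omega)\,\langle\nabla\Psi(z_i^\beta),\omega\rangle .
$$

Then $\nabla H(z_i^\beta)=0$ and $H=\Psi+O(\beta)$ in $C^2$. On a small fixed neighborhood of $z_i$, both $\nabla H$ and $\bar v$ vanish at $z_i^\beta$, and both have derivative uniformly close to the invertible matrix $\nabla^2\Psi(z_i)$. Their inner product there is at least $c|\omega-z_i^\beta|^2$. Elsewhere it is $|\nabla\Psi|^2+O(\beta)\ge c$. ∎

Let $\mathcal M^\beta$ be the set of sinks of $\bar v$. Define $\bar\tau_c$ by (2.2) with $\bar\Sigma$ and $\bar B$, and put $\tau_*^\beta=\max_{\mathcal M^\beta}\bar\tau_c\in(0,\infty)$.

**Theorem 6.3 (Sharp threshold under joint training).** Suppose Assumption 6.1 holds and $0<\beta\le\beta_0$.

1. If $\tau>\tau_*^\beta$, then from every initialization the router almost surely returns to a fixed ball infinitely often, and the time averages of all its moments are bounded.
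2. If $\tau<\tau_*^\beta$, let $\omega_*\in\mathcal M^\beta$ satisfy $\bar\tau_c(\omega_*)>\tau$. For each $\varepsilon>0$ there is a cone of initial routers from which freezing at $\omega_*$ has probability at least $1-\varepsilon$, uniformly in $\theta_0\in\Theta$. On the freezing event, (4.1) holds with the averaged coefficients.
3. If $\tau\notin\bar\tau_c(\mathcal M^\beta)$, then almost every path with $|W_n|\to\infty$ freezes at a sink with $\bar\tau_c>\tau$.

If $B(\omega,\hat\theta(\omega))>0$ at every local minimum of $\Psi$, then $\tau_*^\beta$ is within $O(\beta)$ of the largest freezing temperature (1.1) at these minima, computed with the experts $\hat\theta(\omega)$.

*Proof.* We correct the test functions so that Lemma 3.3 holds with averaged coefficients. Define

$$
\widetilde V_{\alpha,G}(U,\theta)=V_{\alpha,G}(U)+\mathbf 1_{\{r\ge R_0\}}
\Big(-\gamma r^{\alpha-2}\langle\nabla G,v^\sharp\rangle+r^{\alpha-3}\Phi^\sharp_{\alpha,G}\Big).
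$$

Labels and experts are bounded, so $\langle U,g\rangle$ is bounded by (3.4). One step therefore lowers $r^2$ by at most a constant, and the indicator does not affect the drift for large $r$.

We compute the mean increment of the correction in three stages.

- Update $\theta$ with the hard gate, keeping $U$ fixed. By Lemma 6.2, the mean increment is
$$-\gamma r^{\alpha-2}\langle\nabla G,\bar v-v\rangle+r^{\alpha-3}(\bar\Phi_{\alpha,G}-\Phi_{\alpha,G}).$$
- Replace the hard gate by the soft gate. This moves the new $\theta$ by at most $Ce^{-\Delta(UX)}$, whose mean is $O(1/r)$. The contribution is $O(r^{\alpha-3}|\nabla G|+r^{\alpha-4})$.
- Update $U$. Uniformly on $\Theta$, the correction changes by at most $Cr^{\alpha-3}(|\zeta|+|\zeta|^m)$ for some $m$. By (3.2), the mean is $O(r^{\alpha-4})$.

The last two bounds are pathwise before averaging, so no independence between the two updates is needed. Adding the three contributions to (3.5) shows that $\mathcal A\widetilde V_{\alpha,G}$ satisfies (3.5) with $\bar v,\bar b,\bar\Sigma$, uniformly on $\Theta$.

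Besides (3.5) and (3.2), the earlier proofs used three properties of the test functions. Each survives the correction when $R_0$ is large.

- For $G\ge1$, we have $\widetilde V_{\alpha,G}\ge0$, since the correction is $O(r^{\alpha-2})$.
- The function $u^4+\max(r,1)^{-1/2}$ changes by $O(r^{-2})$. It stays within a factor of two of its old value, and the difference vanishes as $r\to\infty$.
- The difference $\widetilde V_{3,1}-V_{3,1}$ is bounded, since $\nabla G=0$ for $G=1$. The variance bound and the strong law for $r_n^3$ are unchanged.

By Lemma 6.2, the averaged coefficients satisfy the hypotheses of Lemma 5.2. The drift argument for Theorem 5.3(1) now proves the first assertion. The proof of Theorem 4.1 proves the second, and the last paragraph of the proof of Theorem 5.3 proves the third. The estimate for $\tau_*^\beta$ follows from the smoothness in Lemma 6.2(1). ∎

Freezing from *every* initialization is impossible here. The symmetric states $W=0$, $\theta^1=\theta^2$ form an invariant set.

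## 7 A Gaussian calculation with a soft teacher

The transition occurs even when the model is correctly specified. Let $X\sim\mathcal N(0,I_d)$, fix $f_1=1$ and $f_2=-1$, and take

$$
Y=\tanh(\kappa X_1)+\varsigma\xi,\qquad \kappa,\varsigma>0 .
$$

Here $X_1$ is the first coordinate of $X$, and $\xi$ is an independent standard normal variable. If the first row of $W$ is $w$, the student predicts $\tanh(\langle w,x\rangle/\tau)$. The choice $w=\kappa\tau e_1$ attains the Bayes risk.

**Proposition 7.1 (Explicit threshold).** In this model Theorem 5.3 applies with

$$
\tau_*^2=\frac{2\eta}{3}\,(d-1)\Big(\varsigma^2+\frac15\Big).
$$

For $\tau<\tau_*$, almost surely and from every initialization, $w_n/|w_n|\to e_1$ and

$$
\frac{|W_n|^3}{n}\to\frac{6\eta(\tau_*^2-\tau^2)}{\sqrt\pi\,\tau},\qquad
L_\tau(W_n)-\min L_\tau\to\mathbb E\big(1-|\tanh\kappa X_1|\big)^2>0 .
$$

*Proof.* Put $s=\langle w,e_1\rangle/|w|$. Then $L_0=\mathbb EY^2+1-2m(s)$, where

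$$
m(s)=\mathbb E\big[\tanh(\kappa X_1)\operatorname{sign}\big(sX_1+\sqrt{1-s^2}\,X_2\big)\big].
$$

Differentiation and Gaussian integration by parts give

$$
m'(s)=\sqrt{2/\pi}\;\kappa\,\mathbb E\operatorname{sech}^2\big(\kappa\sqrt{1-s^2}\,X_1\big).
$$

This is continuous and positive on $[-1,1]$. Thus the only critical points of $L_0$ are a nondegenerate minimum at $s=1$ and a nondegenerate maximum at $s=-1$.

On the interface of the minimum, $\mu=F=0$ and $D=2$, so $Q=\varsigma^2+1/5$. The mean of $|x|^2$ there is $d-1$. Since $|\omega^1-\omega^2|=\sqrt2$, we have $B=2/\sqrt\pi$ in every direction. Substitute these values into (1.1) and Theorem 4.1. ∎

The threshold does not depend on the sharpness $\kappa$ of the teacher. An almost uniform teacher gate freezes the student at the same temperature as an almost hard one.

A variant illustrates joint training. Take $d=2$, $\psi\equiv1$, and labels $Y\in\{-1,1\}$ with the same conditional mean. Then $\Psi=1-m(s)^2/(1+2\lambda)$, which has four nondegenerate critical points on the circle. Theorem 6.3 gives

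$$
(\tau_*^\beta)^2=\frac{2\eta}3\Big(1+\frac{m(1)^2}{5(1+2\lambda)^2}\Big)+O(\beta).
$$

## 8 Scope and interpretation

For linear logits, changing the temperature only rescales the population landscape. It nevertheless produces a phase transition in SGD, at a temperature proportional to the square root of the step size divided by the batch size. A router that hardens during training is therefore not, by itself, evidence of a sharp partition in the data.

The results differ in reach. The local threshold holds for any number of fixed experts. Stability above the threshold and the joint-training theorem are proved only for two experts. With more experts, a router might also escape along nonregular directions, where some experts remain softly mixed. We do not decide what happens exactly at a freezing temperature.

The theorems concern infinite time and give no bound on the wait before freezing. That wait may be very long near the threshold or in the setting of Corollary 5.4. Smoothness of the target excludes teachers that jump across an interface, for which the population gradient can itself favor hardening. Router biases, router penalties, adaptive optimizers and decreasing step sizes change the balance in (2.2) and are not covered.
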